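# Walk Histograms as Weisfeiler-Lehman Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the identity by which Chen, Jacob and Mairal (2020) connect walk kernels to the Weisfeiler-Lehman (WL) subtree kernel. Their theorem first needs a correction. As printed, it constrains only the neighbors of the two nodes being compared, and it is false at every depth $k\ge 3$. We prove the identity for non-isolated nodes when every node within distance $k-2$ of them has distinctly labeled neighbors, and we show that this radius cannot be lowered. The proof is a single induction from the definitions: erasing the last letter, or the first letter, of the words in a walk histogram returns the two inputs of a WL update.

## 1 Introduction

A node of a labeled graph can be described by the label sequences of the walks that leave it, as in walk kernels (Gärtner et al., 2003; Kashima et al., 2003). It can also be described by repeatedly hashing its label with those of its neighbors, as in the WL subtree kernel (Shervashidze et al., 2011). Theorem 1 of Chen et al. (2020) asserts that the two descriptions are equally able to separate two nodes whose neighborhoods admit exactly one label-preserving matching. It is used there to express the WL subtree kernel as a two-layer graph convolutional kernel network.

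In this paper, we show that this assertion cannot be proved as printed, and we give a simpler proof of its corrected form. Apart from isolated nodes, which we treat separately, our theorem contains the printed statement at the depths where it is true, namely $k\le2$. At every depth, it covers the hypothesis that the original induction implicitly uses, as well as all graphs in which each node has distinctly labeled neighbors.

The WL algorithm may use any injective hash function. Our approach is to check that, under the corrected hypothesis, the rule that builds a walk histogram from the shorter histograms is such a function.

**Notation.** Graphs $G=(\mathcal V,\mathcal E,a)$ are finite and undirected, with labels $a:\mathcal V\to\Sigma$. Two graphs being compared are regarded as parts of their disjoint union. We write $\mathcal N(u)$ for the set of neighbors of $u$ and $\{\!\{\cdot\}\!\}$ for multisets. A walk of length $k$ is a sequence $p=(p_0,\dots,p_k)$ in which consecutive nodes are adjacent, and its *word* is $a(p)=a(p_0)\cdots a(p_k)$. The set of such walks with $p_0=u$ is $\mathcal W_k(u)$. If $u$ is not isolated, every walk from $u$ can be extended by one step.

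## 2 Related Work on Walk and Subtree Kernels

**Walk kernels.** The *walk histogram* of a node $u$ is
$$h_k(u)=\{\!\{a(p):p\in\mathcal W_k(u)\}\!\}.$$
Let $\delta(x,y)$ be $1$ if $x=y$ and $0$ otherwise. With walks and this Dirac kernel, the first-layer feature map of Chen et al. (2020) is $\varphi_1(u)=\sum_{p\in\mathcal W_k(u)}\delta(a(p),\cdot)$. This is the multiplicity function of $h_k(u)$, so $\varphi_1(u)=\varphi_1(u')$ means $h_k(u)=h_k(u')$.

**Weisfeiler-Lehman subtree kernels.** Up to an injective renaming, the WL labels are $a_0=a$ and
$$a_k(u)=\big(a_{k-1}(u),\ \{\!\{a_{k-1}(v):v\in\mathcal N(u)\}\!\}\big).\tag{1}$$
The subtree kernel between nodes is $\kappa^{(k)}_{\mathrm{subtree}}(u,u')=\delta(a_k(u),a_k(u'))$.

**Links between the two kernels.** Let $\mathcal M(u,u')$ be the set of label-preserving bijections from $\mathcal N(u)$ to $\mathcal N(u')$. Chen et al. (2020, Theorem 1) state that $|\mathcal M(u,u')|=1$ implies
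$$\delta(\varphi_1(u),\varphi_1(u'))=\kappa^{(k)}_{\mathrm{subtree}}(u,u').\tag{2}$$
Their argument imports a recursion over matchings from Shervashidze et al. (2011) and simplifies it by a first induction. It then derives a recursion for walk kernels, compares kernel distances by a second induction, and concludes by a third. We keep two of its ideas: splitting a walk at its first step, and using distinct labels to tell the neighbors' contributions apart.

Kriege (2022) proves the inequality $\ge$ in (2) from the folklore correspondence between WL labels and unfolding trees. He also notes the converse at depths $0$ and $1$, and shows by an unlabeled example that walks are weaker than WL labels in general. We are not aware of an earlier correction or second proof of the theorem of Chen et al.

**Deterministic systems.** Having distinctly labeled neighbors is a form of determinism, and the principle that words suffice to distinguish states of a deterministic system is classical. It underlies partition refinement for automata (Moore, 1956) and the coincidence of trace and observation equivalence for determinate processes (Engelfriet, 1985). Our proof adapts this principle to multisets of words of one fixed length. It invokes none of the results cited in this section.

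## 3 Walk Histograms as Weisfeiler-Lehman Labels

We begin with the condition that will replace $|\mathcal M(u,u')|=1$.

**Definition 1 ($k$-deterministic node).** *A node $u$ is $k$-deterministic if it is not isolated and, for every node $v$ at distance at most $k-2$ from $u$, the neighbors of $v$ have pairwise distinct labels.*

For $k\le1$, this only requires that $u$ have a neighbor.

### 3.1 Why the Original Statement Needs a Correction

The last induction of Chen et al. (2020, Appendix D.4) applies the theorem to pairs $(v,v')$ of matched neighbors, for which $|\mathcal M(v,v')|=1$ has not been assumed. This gap cannot be filled. Consider the following trees, in which nodes are shown by their labels.

```
G:  0 - 1 - 2 - 3          G':  0 - 1 - 2 - 3
        |   |                       |
        2   3                       2 - 3
```

Each node labeled $0$ has a single neighbor, labeled $1$, so the matching is unique. Both have the histogram
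$$h_3=\{\!\{0101,\ 0121,\ 0121,\ 0123,\ 0123\}\!\}.$$
Yet three WL iterations separate them, because only $G$ has a leaf labeled $2$. As in the example of Kriege (2022), the histogram does not record how walks branch. The construction extends to all larger depths.

**Proposition 1.** *For every $k\ge3$, there are two trees with $(k-1)$-deterministic nodes $u$ and $u'$ such that $|\mathcal M(u,u')|=1$ and (2) fails.*

**Isolated nodes.** There is also a degenerate exception. If $k\ge1$ and both nodes are isolated, the empty matching is unique and both histograms are empty. Thus (2) holds exactly when $a(u)=a(u')$. If $k\ge1$ and just one node is isolated, both sides of (2) vanish. For $k=0$, the identity always holds.

### 3.2 The Corrected Theorem

**Theorem 1.** *For every $k\ge0$ and all nodes $u$ of $G$ and $u'$ of $G'$,*
$$\delta(\varphi_1(u),\varphi_1(u'))\ \ge\ \kappa^{(k)}_{\mathrm{subtree}}(u,u'),$$
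*with equality if $u$ and $u'$ are $k$-deterministic.*

The proof is in Appendix A. By Proposition 1, the radius $k-2$ cannot be replaced by $k-3$. The theorem does not require equal degrees or the existence of any matching, but it implies the following statement in the original terms.

**Corollary 1.** *Let $u$ and $u'$ be non-isolated. Suppose that $|\mathcal M(v,v')|=1$ whenever $v$ and $v'$ are the endpoints of walks from $u$ and $u'$ that have the same word and length at most $k-2$. Then (2) holds. In particular, for $k\le2$, the condition $|\mathcal M(u,u')|=1$ suffices.*

**Consequence for the two-layer model.** Suppose that $G$ and $G'$ have no isolated nodes and that each node has distinctly labeled neighbors. The latter holds almost surely after adding independent continuous noise to the attributes, in line with a suggestion of Chen et al. Every node is then $k$-deterministic for all $k$, and Theorem 1 gives
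$$\sum_{u\in\mathcal V}\sum_{u'\in\mathcal V'}\delta(\varphi_1(u),\varphi_1(u'))=\sum_{u\in\mathcal V}\sum_{u'\in\mathcal V'}\kappa^{(k)}_{\mathrm{subtree}}(u,u').$$
On these graphs, their two-layer kernel with walks and Dirac comparisons is therefore the depth-$k$ WL subtree kernel. This is the conclusion they draw from their theorem.

# Appendix

Appendix A contains the entire proof of Theorem 1. Appendix B derives the version with matchings, and Appendix C verifies the counterexamples.

## A Proof of Theorem 1

*Proof.* For $k\ge1$, form the pair in (1) with histograms in place of WL labels:
$$s_k(u)=\big(h_{k-1}(u),\ \{\!\{h_{k-1}(v):v\in\mathcal N(u)\}\!\}\big).$$
This pair determines $h_k(u)$. If its second entry is empty, so is $h_k(u)$. Otherwise, add up the histograms in the second entry and prefix every word with $a(u)$, which is the first letter of any word in the first entry.

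Conversely, if $u$ is $k$-deterministic, two fixed rules recover $s_k(u)$ from $h_k(u)$.

- **Erase the last letter of each word and discard repetitions.** This gives $h_{k-1}(u)$. Indeed, every walk of length $k-1$ from $u$ can be extended. No two such walks have the same word, since each step leaves a node whose neighbors have distinct labels.
- **Erase the first letter of each word and split.** Erasing gives the sum of the nonempty histograms $h_{k-1}(v)$ over $v\in\mathcal N(u)$. If $k=1$, each summand is a single letter. If $k\ge2$, the labels $a(v)$ are distinct, so grouping the words by their initial letter gives the summands.

We now prove by induction on $k$ that $a_k(u)=a_k(u')$ implies $h_k(u)=h_k(u')$, and that the converse holds for $k$-deterministic nodes. For $k=0$, both equalities say $a(u)=a(u')$. For $k\ge1$,
$$a_k(u)=a_k(u')\ \Longrightarrow\ s_k(u)=s_k(u')\ \Longrightarrow\ h_k(u)=h_k(u'),$$
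where the first arrow follows from (1) and the induction hypothesis. If $u$ and $u'$ are $k$-deterministic, they and their neighbors are $(k-1)$-deterministic, so the induction hypothesis reverses the first arrow. The two rules reverse the second. ∎

## B Proof of Corollary 1

*Proof.* Let $v$ be the endpoint of a walk of length at most $k-2$ from $u$. Following the matchings one step at a time produces a walk from $u'$ with the same word. Its endpoint $v'$ satisfies $|\mathcal M(v,v')|=1$. If two neighbors of $v$ had the same label, swapping their images would give a second matching. Hence $u$ is $k$-deterministic. So is $u'$ by symmetry, and Theorem 1 applies. ∎

## C Proof of Proposition 1

*Proof.* Take a path $p_0,\dots,p_{k-2}$ and attach two new nodes $x,y$ to $p_{k-2}$. Form $G$ by attaching two leaves to $x$. Form $G'$ instead by attaching one leaf to $x$ and one to $y$. Label each node by its distance from $p_0$, and let $u,u'$ be the two copies of $p_0$.

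For $j\le k-3$, the node $p_j$ has one neighbor labeled $j+1$ and at most one other neighbor, labeled $j-1$. Thus $u$ and $u'$ are $(k-1)$-deterministic. As $k\ge3$, each has a single neighbor, labeled $1$, so $|\mathcal M(u,u')|=1$.

The walks of length $k$ from $p_0$ that avoid the label $k$ are the same in both trees. Each tree has exactly two other walks of length $k$ from $p_0$, both with word $0\,1\cdots k$. Therefore $h_k(u)=h_k(u')$.

By (1), if $a_j(v)=a_j(v')$ with $j\ge1$, then every neighbor of $v$ has the same value of $a_{j-1}$ as some neighbor of $v'$. Suppose that $a_k(u)=a_k(u')$, and apply this observation $k-1$ times along the path from $u$ to $y$ in $G$. We obtain a node $z$ of $G'$ with $a_1(z)=a_1(y)$, so $z$ has label $k-1$ and degree $1$. But both nodes of $G'$ with label $k-1$ have degree $2$. Hence $a_k(u)\ne a_k(u')$, and (2) fails. ∎
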